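# A Short Proof of the Threshold for Probabilistic Group Testing with Linearly Many Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonadaptive probabilistic group testing (PGT) asks how many pooled tests are needed to find a random set of defectives among $n$ items. For defective probability $p=\lambda/\log n$, Flodin and Mazumdar showed that about $\min(1,\lambda/\log^2 2)\,n$ tests suffice and that about $\lambda n/(\lambda+\log^2 2)$ are necessary. Bay, Price and Scarlett showed that the first quantity is the true threshold. We give short proofs of the upper bound and of the sharp lower bound. For the lower bound, each test divides one unit of load equally among its items. An item with load below one is never tested alone, lies in few tests, and has a good chance of being disguised. This observation replaces the degree pruning, the repeated cleaning of the design, and the analysis of the stopping rule in earlier proofs. The only outside result the lower bound uses is Harris's inequality.

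## 1 Introduction

In group testing, an unknown set $\mathcal K\subseteq[n]$ of defective items must be recovered from tests on pools $A_1,\dots,A_T\subseteq[n]$. Test $t$ is positive if
$$A_t\cap\mathcal K\neq\emptyset,$$
and negative otherwise. We consider nonadaptive designs, in which all pools are chosen before any result is seen. In *probabilistic group testing* (PGT) the set $\mathcal K$ is random, and a decoder succeeds if it outputs exactly $\mathcal K$.

Testing each item alone takes $n$ tests. Pooling ceases to save a constant fraction of these when the defective probability is of order $1/\log n$. The main result of Flodin and Mazumdar [1] is a pair of bounds in this regime: an upper bound (their Theorem 4) and a lower bound (their Theorem 7). We give simpler proofs of both. Our lower bound has the optimal constant, which was conjectured in [1] and first proved in [2]. The contribution is therefore the proof, and not the value of the threshold.

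### 1.1 Related Work

The monograph of Aldridge, Johnson and Scarlett [3] surveys the field. We discuss only the work closest to our arguments.

Johnson, Aldridge and Scarlett [4] analyzed the near-constant tests-per-item design. They show by McDiarmid's inequality that the number of positive tests concentrates, and then condition on that number. The upper bounds in [1, 2] follow their analysis. We instead reveal the tests of one item in turn. This is an instance of the familiar negative dependence of balls in bins [5]. It parallels the direct calculation available for designs built from independent rounds, as in [6].

Lower bounds rest on *totally disguised* items, whose status does not affect the test results. Mézard and Toninelli [7] and Aldridge [8] bounded the probability of disguise by a correlation inequality. Aldridge, Baldassini and Johnson [9] used the fact that a disguised defective defeats the decoder that outputs a smallest consistent set. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [10] obtained failure with high probability by discarding large tests and greedily extracting items that are disguised independently. We use all of these ideas.

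Bay, Price and Scarlett [2] adapted the extraction procedure of [10] to denser regimes. The lower bound in [1] modifies the first version of their argument. Their revised version, developed in parallel with [1], reaches the sharp constant. It is the simplest complete earlier proof that we know, and Section 4 compares it with ours step by step.

The quantity we call load also has a precedent. Mézard and Toninelli [7, Lemmas 2 and 3] use it to bound the *expected* cost of two-stage testing. They relate it to the probability of disguise, and note that an individual test alone contributes one to it. What we add is that small load also confines the disguise event to a small set of items, and that an item of small load exists in *every* large set of items. This turns their averaging argument into a high-probability bound with almost no further work.

### 1.2 Priors for PGT

Under the *i.i.d. prior*, each item is defective with probability $p$, independently of the others. Under the *combinatorial prior*, $\mathcal K$ is a uniformly random set of size $k$. In [1] the upper bound is stated for the combinatorial prior and the lower bound for the i.i.d. prior. We prove each as stated, and obtain each for the other prior without a conversion theorem.

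A random design is independent of $\mathcal K$. Our lower bounds are uniform over fixed designs, so by conditioning they cover random designs too.

### 1.3 Notation

- $n$ is the number of items and $T$ is the number of tests.
- $A_t$ is the set of items in test $t$, and $\mathcal K$ is the defective set.
- $p$ is the defective probability, and $q=1-p$.
- $\log$ is the natural logarithm, and $\log^2 2=(\log 2)^2$.
- $\lambda,\epsilon,\delta$ are positive constants unless stated otherwise. Parameters that must be integers are rounded.

For $p=\lambda/\log n$, Theorems 2 and 6 together show that the threshold for $T/n$ is $\min(1,\lambda/\log^2 2)$.

## 2 Upper Bound by Revealing One Test at a Time

In the *near-constant tests-per-item* design, each item independently makes $L$ uniform draws with replacement from the $T$ tests, and joins the tests it draws. The *COMP* decoder outputs the items that lie in no negative test. It errs exactly when some nondefective item draws only positive tests.

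### 2.1 Bounding the Error of COMP

**Lemma 1.** *Let $1\le L<T$ and fix the defective set $\mathcal K$. Over the choice of the design, COMP errs with probability at most $n(1-\sigma)^L$, where*
$$\sigma=\Big(1-\frac LT\Big)\Big(1-\frac1{T-L}\Big)^{|\mathcal K|L}.$$

*Proof.* Fix a nondefective item and reveal its draws one at a time. With each draw, also reveal which of the $|\mathcal K|L$ draws of the defective items landed in that test. This determines the result of the test.

Suppose that $r<L$ distinct tests have been seen so far, and condition on everything revealed. The next draw is a new test with probability $1-r/T$. The defective draws not yet located are independent and uniform on the $T-r$ unseen tests. So the next draw is a negative test with conditional probability at least
$$\Big(1-\frac rT\Big)\Big(1-\frac1{T-r}\Big)^{|\mathcal K|L}\ge\sigma .$$
Hence all $L$ draws are positive with probability at most $(1-\sigma)^L$. Take a union bound over the nondefective items. ∎

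### 2.2 Choosing the Parameters

**Theorem 2.** *Use the near-constant tests-per-item design with*
$$k=\frac{\lambda n}{\log n},\qquad T=(1+\epsilon)\frac{\lambda}{\log^2 2}\,n,\qquad L=\frac{T\log 2}{k}.$$
*Then COMP succeeds with probability $1-o(1)$, both under the combinatorial prior with $k$ defectives and under the i.i.d. prior with $p=(1+o(1))\lambda/\log n$.*

*Proof.* We have $L=(1+\epsilon+o(1))\log_2 n$, so $L/T\to0$. If $|\mathcal K|=(1+o(1))k$, then $|\mathcal K|L/T\to\log2$, and so $\sigma\to1/2$. By Lemma 1 the error probability is at most
$$n\big(\tfrac12+o(1)\big)^L=n^{-\epsilon+o(1)}.$$
The condition on $|\mathcal K|$ always holds under the combinatorial prior. Under the i.i.d. prior it holds with probability $1-o(1)$, by Chebyshev's inequality. ∎

When this value of $T$ exceeds $n$, individual testing can be used instead.

## 3 The Sharp Constant in the Lower Bound

In this section the prior is i.i.d. with $0<p\le1/2$. An item $i$ is *totally disguised* if every test containing $i$ also contains a defective other than $i$. For a fixed design, write
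$$P_0=\Pr[\text{no defective item is totally disguised}].$$
We show that $P_0$ bounds the success probability. We then find many disjoint sets of items, each of which has a fair chance of producing a totally disguised defective by itself.

Call an event *increasing* if it remains true when more items are made defective. We use the following standard fact.

**Harris's inequality** [11]. *Under the i.i.d. prior, increasing events $E_1,\dots,E_r$ satisfy $\Pr[E_1\cap\dots\cap E_r]\ge\prod_j\Pr[E_j]$.*

### 3.1 One Disguised Defective Is Enough

**Lemma 3.** *Every decoder succeeds with probability at most $P_0$.*

*Proof.* The success probability is maximized by outputting a most probable set among those consistent with the results. A set $S$ has probability $p^{|S|}q^{n-|S|}$ and $p\le q$, so outputting a smallest consistent set is optimal. If $i\in\mathcal K$ is totally disguised, then $\mathcal K\setminus\{i\}$ is consistent and smaller than $\mathcal K$, so this decoder fails. ∎

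### 3.2 Lower Bounding the Probability of Disguise in One Test

In a pool of $x$ items, a given item has a defective companion with probability $1-q^{x-1}$. Put
$$\rho=p\exp\Big(-\frac{\log^2 2}{p}\Big)<1 .$$

**Lemma 4.** *For every integer $x\ge2$ we have $1-q^{x-1}\ge\rho^{1/x}$.*

*Proof.* On $(0,1)$, the function $f(u)=\log u\,\log(1-u)$ satisfies
$$f''(u)=\frac{-\log(1-u)}{u^2}+\frac{-\log u}{(1-u)^2}-\frac2{u(1-u)}\le0,$$
because $-\log v\le(1-v)/v$ bounds each of the first two terms by $1/(u(1-u))$. Being concave and symmetric about $1/2$, $f$ is at most $f(1/2)=\log^2 2$.

Take $u=q^{x-1}$. Since $-\log u\ge(x-1)p$, we obtain $(1-u)^{x-1}\ge\exp(-\log^2 2/p)$. Multiplying by $1-u\ge p$ gives $(1-u)^x\ge\rho$. ∎

### 3.3 Finding an Item of Small Load

**Lemma 5.** *Consider a design with at most $T$ tests, each containing at most $s$ items, where $s\ge1$. Let $V$ be any set of more than $T$ items. Then there are a nonempty set $B\subseteq V$ with $|B|\le s^2$ and an event $E$, determined by $\mathcal K\cap B$, such that*
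$$\Pr[E]\ge p\,\rho^{T/|V|}$$
*and some defective is totally disguised whenever $E$ occurs.*

*Proof.* Let $x_t=|A_t\cap V|$, and define the *load* of an item $i\in V$ by
$$w_i=\sum_{t:\,i\in A_t}\frac1{x_t}.$$
Each test that meets $V$ contributes exactly one to the total load. We can therefore fix $i\in V$ with
$$w_i\le T/|V|<1 .$$
Let $B$ consist of $i$ and all items of $V$ that share a test with $i$. Let $E$ be the event that $i$ is defective and that every test containing $i$ contains another defective from $V$. Then $E$ is determined by $\mathcal K\cap B$, and on $E$ the defective $i$ is totally disguised.

Each test containing $i$ adds at least $1/s$ to $w_i$. So $i$ lies in fewer than $s$ tests, and $|B|\le1+s(s-1)\le s^2$.

Since $w_i<1$, each test containing $i$ also has $x_t\ge2$. Harris's inequality and Lemma 4 now give
$$\Pr[E]\ \ge\ p\prod_{t:\,i\in A_t}\big(1-q^{x_t-1}\big)\ \ge\ p\,\rho^{w_i}\ \ge\ p\,\rho^{T/|V|}.\qquad∎$$

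### 3.4 Combining the Bounds

**Theorem 6.** *Let $n\ge2$ and $0<p\le1/2$, and let $m>0$ satisfy $T\le m\le n$. For every design with $T$ tests and every decoder,*
$$\Pr[\text{success}]\le P_0\le\frac1n+\exp\left(-\frac{(n-m)\,p^4}{9\log^2 n}\,\exp\Big(-\frac{T\log^2 2}{mp}\Big)\right).\tag{1}$$
*In particular, fix $\lambda>0$ and $\epsilon\in(0,1)$, and let $p=\lambda/\log n$. For all $n>n_0(\lambda,\epsilon)$, every scheme with*
$$T\le(1-\epsilon)\min\Big(1,\frac{\lambda}{\log^2 2}\Big)\,n\tag{2}$$
*has error probability at least $1-2/n$.*

*Proof.* The first inequality in (1) is Lemma 3. For the second, let $s=3\log n/p$. A test with $x>s$ items contains exactly one defective with probability
$$xpq^{x-1}\le nq^x\le ne^{-ps}=n^{-2}.$$
So, outside an event of probability at most $1/n$, every defective in such a test has a defective companion there. Deleting these tests therefore changes $P_0$ by at most $1/n$. We delete them and bound $P_0$ for the design that remains.

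Start with $V=[n]$. As long as $|V|>m$, apply Lemma 5 and replace $V$ by $V\setminus B$. This produces at least $(n-m)/s^2$ disjoint sets $B$, chosen without reference to $\mathcal K$. Their events $E$ are therefore independent. Since $T/m\le1$, each has probability at least
$$p\,\rho^{T/m}\ \ge\ p^2\exp\Big(-\frac{T\log^2 2}{mp}\Big)=:\eta .$$
If no defective is totally disguised, then none of these events occurs. This has probability at most $\exp(-\eta(n-m)/s^2)$, which proves (1).

Now assume (2) and take $m=(1-\epsilon/2)n\ge T$. Then
$$\frac{T\log^2 2}{mp}\le\frac{1-\epsilon}{1-\epsilon/2}\log n\le\Big(1-\frac\epsilon2\Big)\log n .$$
So for large $n$, inequality (1) gives
$$P_0\le\frac1n+\exp\Big(-\frac{\epsilon\,p^4\,n^{\epsilon/2}}{18\log^2 n}\Big)\le\frac2n .\qquad∎$$

Since $\lambda/(\lambda+\log^2 2)<\min(1,\lambda/\log^2 2)$, this contains Theorem 7 of [1]. The last computation needs only $p\le1/2$ and $p=n^{-o(1)}$, so $\lambda=p\log n$ may also vary with $n$ in that range.

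## 4 Conclusion and Discussion

For $p=\lambda/\log n$, we have shown that $\min(1,(1+\epsilon)\lambda/\log^2 2)\,n$ tests give vanishing error probability, while $(1-\epsilon)\min(1,\lambda/\log^2 2)\,n$ tests give vanishing success probability.

Our lower bound shares three ingredients with [2]: the deletion of large tests, the correlation inequality, and a greedy search for independent events. The other steps of that proof are removed or shortened as follows.

| Step in [2] | In the present proof |
|---|---|
| Count the items that lie in many tests, and remove them by a genie argument (Lemma 3.4) | Not needed: load below one bounds the number of tests containing the item |
| In every round, remove tests of size at most one along with their items (Subroutine 3.1) | Not needed: load below one keeps the item out of such tests |
| Remove all tests and items within distance four, and compare the successive designs (Subroutine 3.2, Lemma 3.5) | The design stays fixed, and only $B$ leaves $V$ |
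| Control the changing ratio of tests to items (Procedure 3.1, Lemma 3.6) | Stop when at most $m$ items remain |
| Optimize asymptotically over three ranges of test sizes (Lemma 3.7) | One inequality, valid for all sizes |
| Count disguised items by a Chernoff bound, then use their posterior distribution | Not needed: one disguised defective suffices |

We close with two consequences, neither of which is used above. The first transfers the lower bound to the combinatorial prior, where it is also known from [2].

**Corollary 7.** *Under the combinatorial prior with $k=\lambda n/\log n$, every scheme satisfying (2) succeeds with probability $o(1)$.*

*Proof.* We may assume that the decoder is deterministic. Consider the correctly decoded $k$-sets that have a totally disguised member. Deleting one such member from each leaves the results unchanged, so the decoder recovers the original set from the smaller one. The deletion map is thus injective, and these sets have total probability at most $\binom n{k-1}/\binom nk=o(1)$.

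It remains to bound $a_k$, where $a_j$ is the fraction of $j$-sets with no totally disguised member. This property passes to subsets, so $a_j$ is nonincreasing in $j$. Under the i.i.d. prior with $p=k/n$, the central limit theorem gives
$$P_0\ge a_k\Pr[|\mathcal K|\le k]=\big(\tfrac12+o(1)\big)a_k .$$
Theorem 6 and the remark after it, with $\epsilon/2$ in place of $\epsilon$ to absorb rounding, give $P_0=o(1)$. Hence $a_k=o(1)$. ∎

The second consequence concerns $\lambda>\log^2 2$, where the threshold says only that pooling saves $o(n)$ tests. Inequality (1) determines the exponent of the saving. We have not seen this stated elsewhere.

**Corollary 8.** *Use the i.i.d. prior with $p=\lambda/\log n$ and $\lambda>\log^2 2$. Let $\theta=\log^2 2/\lambda$ and $0<\delta<\min(\theta,1-\theta)$. Every scheme with $T\le n-n^{\theta+\delta}$ succeeds with probability $o(1)$. Some scheme with $T\le n-n^{\theta-\delta}$ succeeds with probability $1-o(1)$.*

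*Proof.* For the first claim take $m=n-n^{\theta+\delta}$ in (1). The inner exponential is at least $n^{-\theta}$, so the bound is at most $1/n+\exp(-n^{\delta-o(1)})$.

For the second, set aside $N=\lceil n^{\theta-\delta/2}\rceil$ items. Then $p\log N$ tends to a positive constant smaller than $\log^2 2$. By Theorem 2, these items can be classified with probability $1-o(1)$ using at most $(1-\gamma)N$ tests, for some constant $\gamma>0$. Test the other items individually. The total is at most $n-\gamma N\le n-n^{\theta-\delta}$ for large $n$. ∎
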